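# Breakdown and Recovery of the Time-Varying Poisson Autoregressive Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-varying Poisson autoregression of Angelini, Cavaliere, D'Innocenzo and De Angelis is designed to track a count intensity subject to structural breaks. We determine its long-run behaviour on the data it is meant to track, such as Poisson counts with a bounded, changing intensity. However small the acceleration coefficient, the filter breaks down almost surely. Whether it recovers depends on the persistence $\beta$ of the log-intensity and the persistence $\phi$ of the score coefficient. If $\phi^2<\beta$, it recovers infinitely often, at an extremely slow rate that we identify. On independent Poisson$(\mu)$ counts, it spends $\exp\{(\mu+o(1))\log^*T\}$ of the first $T$ dates in a large fixed bounded set, where $\log^*$ is the iterated logarithm. If $\phi^2>\beta$, then for almost every $\beta$ the absolute filtered log-intensity tends to infinity. In particular, on such data the accelerated filter is never invertible, and its average log-likelihood tends to $-\infty$.

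## 1. Introduction

Observation-driven models for counts update a conditional intensity from past observations; see Davis et al. (2003) and Fokianos et al. (2009). In the score-driven class of Creal et al. (2013) and Harvey (2013), the update is a scaled likelihood score multiplied by a coefficient. Blasques et al. (2019) accelerate the update by letting this coefficient respond to the product of consecutive scores. Angelini et al. (2022), henceforth ACDD, apply this idea to counts in their time-varying Poisson autoregression (TV-PAR).

The theory in ACDD concerns data generated by the model itself. Their simulations use the model as a filter, feeding it independent Poisson counts whose intensity is a step function. We ask what the filter does on such data in the long run. Does it lose the signal, and if so, does it find it again?

We give three answers.

1. The filter always loses the signal (Theorem 2.1).
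2. If $\phi^2<\beta$, it keeps returning, and the number of returns is exponential in $\log^*T$. The exponent is determined by the probability of a zero count (Theorem 3.1).
3. If $\phi^2>\beta$, then, outside a null set of parameters, it eventually stops returning (Theorem 3.2).

Neither the threshold nor the exponent depends on the size of the acceleration coefficient.

Most work on filter stability gives sufficient conditions for invertibility (Straumann and Mikosch, 2006; Wintenberger, 2013), while Sorokin (2011) gives examples of non-invertible volatility models. Closest to our question, Donker van Heel et al. (2026) prove stability of misspecified explicit score-driven filters with Lipschitz scores. They and Lange et al. (2026) report divergence in simulations of constant-coefficient Poisson filters, whose scores are not Lipschitz. Qin and Wang (2026) establish an exponential overshoot after a long silence in a different class of point-process filters. For time-varying coefficients, Lillo et al. (2026) and Livieri and Palmari (2026) obtain regret bounds under compactness or contraction conditions.

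We know of no earlier almost-sure breakdown theorem, recovery threshold or occupation law for an accelerated filter. The proof of Theorem 3.2 borrows the idea of parameter exclusion from one-dimensional dynamics (Jakobson, 1981; Benedicks and Carleson, 1985), but uses no result from that literature.

Section 2 defines the filter and establishes breakdown. Section 3 treats recovery, Section 4 gives illustrations, and Section 5 concludes. All proofs are in Appendix A.

## 2. The TV-PAR filter

Write $f_t=\log\hat\lambda_t$ for the filtered log-intensity. For $t\ge1$, the filter is

$$
\begin{aligned}
e_t&=y_t\exp(-f_t)-1,\\
\alpha_{t+1}&=\delta+\phi\alpha_t+\kappa e_te_{t-1},\\
f_{t+1}&=\omega_t+\beta f_t+\alpha_{t+1}e_t.
\end{aligned}\tag{1}
$$

Throughout, $0<\beta<1$, $0<\phi<1$, $\kappa>0$ and $\delta\in\mathbb R$. In ACDD the parameters $\delta,\phi,\kappa$ carry a subscript $\alpha$.

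The intercept $\omega_t$ is adapted to a filtration $\{\mathcal F_t\}$ and satisfies $|\omega_t|\le\bar\omega$. It may therefore include seasonal dummies and bounded covariates with static coefficients. The state is $S_t=(f_t,\alpha_t,e_{t-1})$, with maximum norm $|S_t|$. The initial state is any $\mathcal F_0$-measurable vector with $e_0\ge-1$.

**Assumption 1.** The counts $y_t\in\mathbb N_0$ are adapted. There are constants $\bar\mu<\infty$, $p_k>0$ for $k\ge1$, and $0<q_-\le q_+<1$ such that, almost surely and for all $t$,

$$
\mathbb E[y_t\mid\mathcal F_{t-1}]\le\bar\mu,\qquad
\mathbb P(y_t=k\mid\mathcal F_{t-1})\ge p_k,\qquad
q_-\le\mathbb P(y_t=0\mid\mathcal F_{t-1})\le q_+.
$$

The assumption holds for conditionally Poisson counts whose intensity stays in a compact subset of $(0,\infty)$, with arbitrary breaks and serial dependence. It also holds for the negative binomial and zero-inflated analogues. Stationarity is not required.

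Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=\exp\operatorname{tow}(k)$, and put $\log^*x=\min\{k:x\le\operatorname{tow}(k)\}$. For scale, $\log^*T\le4$ whenever $T\le10^{10^6}$. Define

$$N_T(R)=\#\{t\le T:f_t\le R\}.$$

**Theorem 2.1.** *Under Assumption 1, for every $R$, almost surely*

$$
N_T(R)\le q_-^{-(1+o(1))\log^*T}
\qquad\text{and}\qquad
\max_{t\le T}f_t\ge\exp\big(T^{1-o(1)}\big).
$$

Thus the fitted intensity exceeds any given bound at all but a minute number of dates.

**Corollary 2.2.** *Under Assumption 1, there is no stationary real-valued process $\{\lambda_t\}$ such that $\hat\lambda_t-\lambda_t\to0$ almost surely. Moreover, almost surely,*

$$
\frac1T\sum_{t=1}^T\big(y_t\log\hat\lambda_t-\hat\lambda_t\big)\le-\exp\exp\big(T^{1-o(1)}\big).
$$

**Remark 1.** The breakdown is caused by the recursion for $\alpha_t$. Suppose instead that $f_1$ is fixed and that the $\alpha_t$ are confined to an interval $[0,\bar\alpha]$, as in the static filter with a nonnegative coefficient. Then $e_t\ge-1$ gives $f_{t+1}\ge\beta f_t-\bar\omega-\bar\alpha$, so $f_t$ is bounded below. It follows that $f_{t+1}\le\beta f_t+C(1+y_t)$ for a constant $C$, and hence $\sup_t\mathbb E|f_t|<\infty$.

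**Remark 2.** Proposition 3 of ACDD asserts invertibility for data generated by the model, a case we do not consider. Its proof uses the bound $\alpha_t\ge(\delta+\kappa)/(1-\phi)$ to bound $f_t$ from below. That bound is not available, because $e_te_{t-1}$ is unbounded below. The failure of this bound is what starts a breakdown.

## 3. Recovery

We first describe the mechanism informally.

A large score $u$ that follows a negative score makes $\alpha$ negative and sends $f$ to order $-u^2$. We call this a *crash*. If one or more zeros follow, the next positive count causes a new crash, exponentially larger than the last. Successive crashes therefore build a tower of exponentials of roughly geometric height, which explains the appearance of $\log^*$.

The tower ends when two positive counts are adjacent. The second has a huge score $v$ and produces a *surge*, after which $f\approx v^2$ and $\alpha\approx v$, up to smaller factors. The filter then ignores the data, since $e_t\approx-1$. After $n$ steps, $f$ is a positive term of order $\beta^nv^2$ minus an accumulated correction driven by $\alpha\approx\phi^nv$.

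If $\phi^2<\beta$, the correction dies out first and $f$ descends to ordinary values. If $\phi^2>\beta$, the correction overtakes the positive term while both are still huge, and the filter crashes again.

**Theorem 3.1.** *Let Assumption 1 hold and let $\phi^2<\beta$. For every sufficiently large $R$, almost surely*

$$
\#\{t\le T:|S_t|\le R\}\ge q_+^{-(1-o(1))\log^*T}.
$$

*In particular, if $\mathbb P(y_t=0\mid\mathcal F_{t-1})=q$ for all $t$, then almost surely*

$$
\lim_{T\to\infty}\frac{\log\#\{t\le T:|S_t|\le R\}}{\log^*T}
=\lim_{T\to\infty}\frac{\log N_T(R)}{\log^*T}=\log\frac1q.
$$

For independent Poisson$(\mu)$ counts, the limit is $\mu$.

**Theorem 3.2.** *Fix $\phi,\kappa,\delta$, the intercepts, the initial state, and data satisfying Assumption 1. For Lebesgue-almost every $\beta\in(0,\phi^2)$, almost surely*

$$
|f_t|\to\infty,\qquad \liminf_t f_t=-\infty,\qquad \limsup_t f_t=+\infty.
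$$

**Remark 3.** The difficulty in Theorem 3.2 is that $f_t$ must cross zero infinitely often without landing near it. The landing point is determined by discrete data long before the crossing, so the next observations cannot smooth it. The proof shows instead that the landing point varies rapidly with $\beta$, and excludes a null set of values of $\beta$.

## 4. Illustrations

A surge needs no extreme observation. Take $\omega_t=\delta=0$, $\beta=\phi=0.99$, $\kappa=0.5$ and $S_t=(0,0,-1)$, so that $\hat\lambda_t=1$. The count $y_t=4$ gives $\alpha_{t+1}=-1.5$ and $f_{t+1}=-4.5$. The count $y_{t+1}=1$ then gives $e_{t+1}\approx89.0$, $\alpha_{t+2}\approx132.0$ and $f_{t+2}\approx11749$. The fitted intensity now exceeds $10^{5000}$.

All Monte Carlo designs in ACDD satisfy Assumption 1. Their design without breaks has $\mu=2$, so the number of recoveries in Theorem 3.1 is $\exp\{(2+o(1))\log^*T\}$.

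Their empirical estimates lie on opposite sides of the threshold:

| Series | $\hat\beta$ | $\hat\phi$ | $\hat\phi^2$ |
|---|---|---|---|
| COVID-19 cases | 0.9990 | 0.9984 | 0.9968 |
| Corporate defaults | 0.9423 | 0.9946 | 0.9892 |

This comparison only shows that both regions arise in practice. The model for defaults also has time-varying covariate coefficients, which (1) does not include. Our results are asymptotic, and the first breakdown may occur far beyond a given sample.

## 5. Conclusion

On counts with a bounded intensity, any positive amount of acceleration eventually destroys the TV-PAR filter. The curve $\phi^2=\beta$ separates recovery on the $\log^*$ scale from permanent loss. Confining the score coefficient to a bounded nonnegative interval prevents the breakdown.

We have not decided whether the filter recovers on the critical curve, or whether the exceptional set in Theorem 3.2 is empty. Corollary 2.2 holds at each fixed parameter and does not describe the maximizer of the likelihood over a continuum of parameters.

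## Appendix A. Proofs

### Notation and preliminary lemmas

Put $M_t=\max\{3,|S_1|,\dots,|S_t|\}$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are deterministic and may change between occurrences. "Eventually" and "late" refer to indices beyond an almost surely finite random index.

A random date $s$ is *predictable* if $\{s=t\}\in\mathcal F_{t-1}$ for all $t$. Assumption 1 applies at finite predictable dates. We use the following consequence of Lévy's zero–one law.

**(L)** If $E_t\in\mathcal F_t$ and $\mathbb P(\bigcup_{s\ge t}E'_s\mid\mathcal F_t)\ge c$ on $E_t$, then, almost surely, $E'_t$ occurs infinitely often whenever $E_t$ does.

Fix $\eta\in(0,1/4]$, and put $D=2/\eta$ and $\nu=(1+\eta)/(2-\eta)<1$. If $\phi^2<\beta$, take $\eta$ so small that $\phi<\beta^\nu$. Next fix any sufficiently large $R$, and then a sufficiently large $u_*$.

A date $t$ is *idle* if $f_t>R$ and $y_t\le\exp(f_t/2)$. In that case $-1\le e_t\le-1/2$. All other dates are *active*. Let $T_n$ be the $n$th active date and $A_T$ the number of active dates up to $T$, so that $N_T(R)\le A_T$.

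We say that the filter *lands* from $s$ if the first active date $\sigma\ge s$ has $f_\sigma\le R$. In that case $\sigma$ is the first date from $s$ onwards with $f_\sigma\le R$, and the landing is known before $y_\sigma$ is drawn.

**Lemma A.1.** *The following hold with constants independent of $R$.*

*(a) If $s,\dots,s+n-1$ are idle, then $|S_t|\le C(1+|S_s|)$ for $s\le t\le s+n$, and*

$$
n\le C\log\Big(2+\max_{s\le t<s+n}f_t\Big),\qquad
\sum_{t=s}^{s+n}\mathbf 1\{f_t>R\}\exp(-f_t/4)\le C.
$$

*In particular, runs of idle dates are finite.*

*(b) Let $s$ be finite and predictable, and let $\sigma\ge s$ be the first active date. Given $\mathcal F_{s-1}$, the filter lands with probability at least $1/2$, and $y_\sigma>z$ has probability at most $Cz^{-1/2}$ for $z\ge1$.*

*Proof.* (a) Put $a=\alpha_{s+1}=O(1+|S_s|)$. For $1\le j\le n$,

$$
\alpha_{s+j}=\phi^{j-1}a+O(1),\qquad
f_{s+j}=\beta f_{s+j-1}-\phi^{j-1}a\,|e_{s+j-1}|+O(1).
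$$

This gives the bound on $|S_t|$. Let $j_0$ be the number of $j\ge1$ with $\phi^{j-1}a<-1$. For $j\le\min(j_0,n)$,

$$f_{s+j}\ge\tfrac12\phi^{j-1}|a|-C\ge\tfrac12\phi^{j-j_0}-C.$$

For $j_0<j\le n$, since $f_{s+j-1}>R$,

$$f_{s+j}\le\beta f_{s+j-1}+C\le\min\big\{\tfrac{1+\beta}2f_{s+j-1},\,f_{s+j-1}-1\big\}.$$

Each of these two stretches has length at most logarithmic in the maximum of $f$, and contributes at most $C$ to the sum.

(b) The event $\{s\le t\le\sigma\}$ belongs to $\mathcal F_{t-1}$. If $f_t>R$, Markov's inequality bounds the conditional probability that $t$ is active by $\bar\mu\exp(-R/4)\exp(-f_t/4)$. Summing with (a) bounds the probability of not landing by $C\exp(-R/4)\le1/2$.

Similarly, if $f_t>R$, the conditional probability that $t$ is active and $y_t>z$ is at most

$$\bar\mu/\max\{z,\exp(f_t/2)\}\le\bar\mu z^{-1/2}\exp(-f_t/4).$$

At most one date in $[s,\sigma]$ has $f_t\le R$, and it contributes at most $\bar\mu/z$. ∎

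By the Borel–Cantelli lemma, eventually

$$y_t\le t^2,\qquad y_{T_n}\le n^3,\qquad f_{T_n}\le6\log n.\tag{A.1}$$

The third bound follows from the second and the definition of an active date. Also, eventually,

$$\text{runs of zeros starting at }t\text{ and at }T_n+1\text{ have length at most }C\log t\text{ and }C\log n,\tag{A.2}$$

respectively.

Suppose that $u=e_t\ge u_*$ and

$$|\alpha_{t+1}|\le u^{1+\eta},\qquad u^{2-\eta}\le|f_{t+1}|\le u^{2+\eta}.$$

We call $t$ a *crash* of size $u$ if $f_{t+1}<0$, and a *surge* of size $u$ if $f_{t+1}>0$. Such dates are active.

**Lemma A.2.**

*(a) Suppose $m\ge\max(|S_t|,2)$, $|e_{t-1}|\ge1/m$ and $e_t\ge\max(m^D,u_*)$. Then $t$ is a crash if $e_{t-1}<0$ and a surge if $e_{t-1}>0$.*

*(b) Suppose $t\ge2$ and $m\ge\max(|S_t|,y_t,u_*)$. Then $|S_{t+1}|\le\exp(3m)$. Moreover, either $|S_{t+1}|\le m^{3D}$, or $t$ is a crash or surge of size at least $m^D$.*

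*(c) Let $t$ be a crash of size $u$, followed by exactly $j\le\sqrt{\log u}$ zeros. Then $t'=t+j+1$ is a surge if $j=0$ and a crash if $j\ge1$. Its size lies in $[\exp u,\;y_{t'}\exp(u^3)]$, and $|S_s|\le u^3$ for $t<s\le t'$.*

*(d) Let $t$ be a surge of size $v$, and let $\sigma$ be the next active date. If $f_\sigma\le R$, then $\sigma-t\ge c\log v$. If $\phi^2<\beta$, then $|S_\sigma|\le f_\sigma$.*

*Proof.* (a) With $u=e_t$, we have $m\le u^{\eta/2}$ and $u^{1-\eta/2}\le|ue_{t-1}|\le u^{1+\eta/2}$. The claim follows from $\alpha_{t+1}=\kappa ue_{t-1}+O(m)$ and $f_{t+1}=\alpha_{t+1}u+O(m)$.

(b) The first bound follows from $|e_t|\le m\exp m$. If $e_t<m^D$, then $|S_{t+1}|\le Cm^{2D+1}\le m^{3D}$. If $e_t\ge m^D$, then by (a) it suffices to show that $|e_{t-1}|\ge1/m$.

Suppose not. Then $y_{t-1}\ge1$ and $\exp(-f_{t-1})\le2$. Also $|\alpha_te_{t-1}|\le1$, so $f_t\ge-\bar\omega-\log2-1$. This gives $e_t\le Cm<m^D$, a contradiction.

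(c) Along the zeros the scores equal $-1$. Hence, for $0\le i\le j$,

$$\alpha_{t+1+i}=O(u^{1+\eta}),\qquad f_{t+1+i}=\beta^if_{t+1}+O(u^{1+\eta}).$$

Since $\beta^j\ge u^{-1/8}$, we get $-u^3\le f_{t'}\le-u^{3/2}$. Apply (a) with $m=u^3$, noting that $e_{t'-1}=u$ if $j=0$ and $e_{t'-1}=-1$ otherwise.

(d) Put $g_j=\beta^jf_{t+1}$. For $0\le j\le\sigma-t-1$,

$$
|\alpha_{t+1+j}|+|f_{t+1+j}-g_j|\le Cv^{1+\eta}\sum_{i=0}^j\beta^{j-i}\phi^i+C.
$$

The sum is bounded. So $f_\sigma\le R$ implies $\beta^{\sigma-t-1}v^{2-\eta}\le Cv^{1+\eta}+R$, which proves the first claim.

If $\phi^2<\beta$, then $\max(\phi,\beta)<\beta^\nu$, and the sum is $O(\beta^{\nu j})$. As $v^{1+\eta}\le f_{t+1}^\nu$, the right side is at most $C(g_j^\nu+1)$, with $C$ independent of $R$. If $\sigma=t+1$, the second claim follows from the definition of a surge. Otherwise put $j=\sigma-t-1$. Since $f_{\sigma-1}>R$ and $R$ is large, $g_{j-1}$ is large, and so is $g_j=\beta g_{j-1}$. Hence $f_\sigma\ge g_j/2\ge\max(|\alpha_\sigma|,1)$, while $|e_{\sigma-1}|\le1$. ∎

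**Lemma A.3.** *For every finite predictable $s$, with conditional probability at least $c$, one of the first four active dates from $s$ onwards is a crash.*

*Proof.* Require $y_s=0$ and a landing from $s+1$. This gives a date $t$ with $f_t\le R$ and $-1\le e_{t-1}\le-1/2$. Fix a large constant $B$. There are three cases.

*(i) $|\alpha_t|\le B(1+|f_t|)$.* There is a fixed integer $k$ such that

$$k\exp(-f)-1\ge\max\big\{(2B(1+|f|))^D,u_*\big\}\quad\text{for all }f\le R.$$

By Lemma A.2(a), the count $y_t=k$ makes $t$ a crash.

*(ii) $\alpha_t>B(1+|f_t|)$.* The count $y_t=0$ gives

$$\alpha_{t+1}=\phi\alpha_t+O(1),\qquad f_{t+1}=-\phi\alpha_t+O(1+|f_t|).$$

Hence $t+1$ is in case (i).

*(iii) $\alpha_t<-B(1+|f_t|)$.* By the same formulas, $y_t=0$ gives $f_{t+1}>R$. Require a landing from $t+1$, at a date $\sigma$. Then

$$\alpha_\sigma|e_{\sigma-1}|=\omega_{\sigma-1}+\beta f_{\sigma-1}-f_\sigma\ge-\bar\omega-R.$$

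So $\alpha_\sigma\ge-B$, and $\sigma$ is in case (i) or (ii).

We have made boundedly many requirements, each with conditional probability bounded below. ∎

### Proof of Theorem 2.1

Since $N_T(R)$ increases with $R$, we may take $R$ large. Fix $J$ such that $\underline q=q_--q_+^{J+1}>0$, and take $u_*\ge\exp(J^2)$. This choice does not affect which dates are active.

After a crash, the number of zeros that follow lies in $[1,J]$ with conditional probability at least $\underline q$. By Lemmas A.1–A.3, starting from any finite predictable date, the following sequence has conditional probability at least $c\underline q^{\,k}$: a crash, $k$ further crashes, a surge, and a landing. It uses at most $L_k=k(J+1)+6$ active dates. The surge has size at least $\operatorname{tow}(k+1)$, so the landing date is at least $c\operatorname{tow}(k)$.

Fix $\epsilon\in(0,1)$ and take $k=\lfloor(1-\epsilon)\log n/\log(1/\underline q)\rfloor$. Divide the first $n$ active dates into blocks of length $L_k$. Conditioning successively on the blocks gives

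$$
\mathbb P\big(T_n<c\operatorname{tow}(k)\big)\le(1-c\underline q^{\,k})^{\lfloor n/L_k\rfloor}\le\exp(-cn^\epsilon/\log n)
$$

for large $n$. This is summable, so eventually $\log^*T_n\ge k-O(1)$. Use $T\ge T_{A_T}$, and let $\epsilon\downarrow0$ and $J\to\infty$, to obtain

$$A_T\le q_-^{-(1+o(1))\log^*T}.\tag{A.3}$$

This proves the first claim. It also shows that $[1,T]$ contains an idle run of length at least $(T-A_T)/(A_T+1)=T^{1-o(1)}$. Lemma A.1(a) gives the second claim. ∎

For later use, note that eventually

$$t\le(\log M_t)^2.\tag{A.4}$$

### Proof of Corollary 2.2

If $\{\lambda_t\}$ is stationary, choose $K>0$ with $\mathbb P(\lambda_1\le K)>0$. By the ergodic theorem, the dates with $\lambda_t\le K$ have positive limiting frequency on an event of positive probability. If $\hat\lambda_t-\lambda_t\to0$, this contradicts Theorem 2.1 with $R=\log(K+1)$.

Each term $y_tf_t-\exp f_t$ is at most $y_t^2$, and eventually $\max_{t\le T}y_t\le T^2$. Put $F=\max_{t\le T}f_t$. The sum of the terms is then at most $T^5+T^2F-\exp F$, and Theorem 2.1 gives the result. ∎

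### Proof of Theorem 3.1

From any finite predictable date, with conditional probability at least $c$, the first six active dates contain a crash, a surge and the subsequent landing. By Lemma A.2(d), $|S_\sigma|\le R$ at that landing. The martingale strong law, applied to blocks of six active dates, gives

$$\#\{t\le T:|S_t|\le R\}\ge cA_T\quad\text{eventually}.$$

It remains to bound $A_T$ from below.

Let $t_0=T_i$, and let $t_1<t_2<\cdots$ be the subsequent dates with positive counts. Put $H_i=\min\{l\ge0:y_{t_l+1}\ge1\}$. Then $\mathbb P(H_i\ge k)\le q_+^k$. Fix $\epsilon>0$ and set $k_n=\lceil(1+\epsilon)\log n/\log(1/q_+)\rceil$. By Borel–Cantelli, (A.1) and (A.2), for all late $n$ and every $i\le n$:

- $H_i\le k_n$;
- $y_{T_i}\le n^3$ and $f_{T_i}\le6\log n$;
- at most $\sqrt n$ consecutive zeros follow $T_i$.

Fix such an $n$, so large that $z=\exp n\ge\max(M_{T_2},u_*)$. Put $m_i=\max(|S_{T_i}|,z)$. We follow the filter up to $T_n$, starting from an index $i\ge2$ with $m_i=z$.

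As long as the first alternative of Lemma A.2(b) holds, Lemma A.1(a) gives $m_{i+1}\le m_i^{4D}$. The same bound holds for the intervening states. This stage has at most $n$ steps, so all its states have norm at most $\exp\exp(Cn)$.

When the second alternative occurs, there is a crash or surge of size between $z$ and $\exp\exp\exp(Cn)$. If it is a crash, Lemma A.2(c) applies repeatedly, and a surge occurs after at most $k_n$ further crashes. Successive sizes satisfy $u'\le n^3\exp(u^3)$, and hence $(u')^5\le\exp(u^5)$. Thus $\log^*(u^5)$ increases by at most one at each step. During this stage, and the idle run that follows it, the state has norm at most $u^5$, where $u$ is the latest size.

By Lemma A.2(d), the first active date after the surge has $|S_\sigma|\le f_\sigma\le6\log n$. So $m_i=z$ again at that date, and the argument restarts. We conclude that

$$\log^*M_{T_n}\le k_n+\log^*n+C.$$

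By (A.4), the same bound holds for $\log^*T_n$. Since $T<T_{A_T+1}$ and $\epsilon$ is arbitrary, $A_T\ge q_+^{-(1-o(1))\log^*T}$. The limits in the theorem follow by combining this with Theorem 2.1. ∎

### Proof of Theorem 3.2

We first find crashes comparable to the largest previous state. We then extend them to dates at which the filter is highly sensitive to $\beta$. Finally, we show that for almost every $\beta$ one such date generates an infinite chain of them.

Put $W_t=\log\log\log M_t$, which tends to infinity.

**Lemma A.4.** *Almost surely, there are infinitely many crashes $t$ of size at least $W_t$.*

*Proof.* By (A.3) and (A.4), eventually $A_t\le\exp(C\log^*M_t)$. Hence eventually $(3D)^{A_t}\le W_t$. By (A.1), late active dates satisfy $y_t\le W_t$ and $f_t\le W_t$.

Call $t$ *loaded* if $-1\le e_{t-1}\le-1/2$, $f_t\le W_t$ and $\alpha_t\ge W_t^2$. If $t$ is loaded, $W_t$ is large and $y_t=0$, then

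$$f_{t+1}\le-\phi\alpha_t/2,\qquad |S_{t+1}|\le4|f_{t+1}|,\qquad M_{t+1}\le CM_t.$$

By Lemma A.2(a), the count $y_{t+1}=1$ then produces a crash of size at least $W_{t+1}$.

Work on the event that the conclusion fails. By (L), only finitely many dates are loaded. Idle dates occur infinitely often by (A.3). Let $\sigma<\sigma'$ be two successive late dates that are active and immediately preceded by an idle date. Then $\sigma,\dots,\tau$ are active and $\tau+1,\dots,\sigma'-1$ are idle, for some $\tau$. Put $W=W_{\sigma'}$.

Since $\sigma$ is not loaded, $f_\sigma\le W$ and $\alpha_\sigma\le W^2$. The identity

$$f_\sigma=\omega_{\sigma-1}+\beta f_{\sigma-1}-\alpha_\sigma|e_{\sigma-1}|,$$

with $f_{\sigma-1}>0$, gives $f_\sigma\ge-\bar\omega-W^2$ and $\alpha_\sigma\ge-2(\bar\omega+W)$. Hence $|S_\sigma|\le2W^2$.

For $\sigma\le t\le\tau$, apply Lemma A.2(b) with $m=\max(|S_t|,W)$. The second alternative cannot be a crash, since its size would exceed $W_t$. If it is a surge, then $f_{t+1}>W$, so $t+1$ is idle and $t=\tau$. Thus the first alternative holds for all $t<\tau$, and $|S_t|\le(2W^2)^W$ for $\sigma\le t\le\tau$. Lemmas A.2(b) and A.1(a) now give

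$$
\max_{\sigma\le t\le\sigma'}|S_t|\le C\exp\{3(2W^2)^W\}<\exp\exp\exp W=M_{\sigma'}.
$$

So $M_{\sigma'}=M_\sigma$ for all late pairs, which contradicts $M_t\to\infty$. ∎

For a fixed sample path, $S_t$ is an entire function of $\beta$. A dot denotes the derivative with respect to $\beta$.

**Lemma A.5.** *There is a constant $C$, uniform in $\beta\in(0,1)$, such that $|S_s(\beta')-S_s(\beta)|\le1$ for all $s\le t$ and all complex $\beta'$ with $|\beta'-\beta|\le M_t^{-Ct}$. Consequently, $|\dot S_s|\le M_t^{Ct}$ for $s\le t$.*

*Proof.* Put $d_s=|S_s(\beta')-S_s(\beta)|$, so that $d_1=0$. Suppose $s<t$ and $d_s\le1$. We have

$$e_s(\beta')+1=(e_s+1)\exp\{f_s-f_s(\beta')\},\qquad |e_s|\le M_t.$$

Substitution in (1) gives $d_{s+1}\le CM_t^3(d_s+|\beta'-\beta|)$. Induction proves the first claim, and Cauchy's estimate proves the second. ∎

Call a date $t$ *regular* if $u=e_t>1$ and

- **(R1)** $t\log M_t\le\sqrt{\log u}$;
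- **(R2)** $-1\le e_{t-1}\le-1/2$ and $|\dot e_{t-1}|\le1$;
- **(R3)** $|\dot f_t|\ge t^3$.

Below, $t$ is large, and $o(1)$ denotes a deterministic quantity that vanishes as $u\to\infty$. Condition (R1) and Lemma A.5 give $u\ge\exp(t^2)$ and $|S_t|+|\dot S_t|\le u^{o(1)}$. Also,

$$\dot u=-(u+1)\dot f_t,\qquad f_{t+1}=\omega_t+\beta f_t+(\delta+\phi\alpha_t)u+\kappa u^2e_{t-1}.$$

Under (R1) and (R2) it follows that

$$
\begin{gathered}
\alpha_{t+1}=O(u),\qquad \dot\alpha_{t+1}=O(u^{1+o(1)}),\qquad -f_{t+1}\asymp u^2,\\
\dot f_{t+1}=\kappa u^2(\dot e_{t-1}-2e_{t-1}\dot f_t)+O(u^{1+o(1)}).
\end{gathered}\tag{A.5}
$$

If (R3) also holds, then $\Delta=-\dot f_{t+1}$ satisfies

$$|\Delta|\ge cu^2t^3,\qquad |\dot u|/u\le C|\Delta|/u^2.\tag{A.6}$$

Suppose that (R1) and (R2) hold and that exactly $j$ zeros follow $t$, where $1\le j\le\sqrt{\log u}$. Put $t'=t+j+1$. Along the zeros, $\alpha$ and $\dot\alpha$ keep the orders stated in (A.5). Summing and differentiating the linear recursion for $f$ gives

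$$
f_{t'}=\beta^jf_{t+1}+O(u),\qquad
\dot f_{t'}=\beta^{j-1}(\beta\dot f_{t+1}+jf_{t+1})+O(u^{1+o(1)}).\tag{A.7}
$$

The first formula also holds at the intermediate dates. Here $\beta^j=u^{-o(1)}$, so $\log e_{t'}\ge u^{2-o(1)}$. Moreover, $M_{t'}\le Cu^2$, $t'\le3\sqrt{\log u}$, and $e_{t'-1}$ is identically $-1$. Therefore (R1) and (R2) hold at $t'$, and

$$t'\text{ is regular whenever }|\beta\dot f_{t+1}+jf_{t+1}|\ge cu^2.\tag{A.8}$$

**Lemma A.6.** *For every $\beta$, almost surely infinitely many dates are regular.*

*Proof.* Let $t$ be a crash of size at least $W_t$, with $M_t$ large and $t\le(\log M_t)^2$. Suppose that the next eight counts are $0,1,0,1,0,1,0,1$. By Lemma A.2(c), they produce four crashes, with sizes $u_1,\dots,u_4$ satisfying $u_3\ge M_t$ and $u_4\ge\exp u_3$. At $s=t+8$ we have $M_s\le u_3^3$, so

$$s\log M_s\le C(\log u_3)^3\le\sqrt{\log u_4}.$$

Thus (R1) holds at $s$. So does (R2), since $y_{s-1}=0$.

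For at least one $j\in\{1,2\}$, known at date $s$,

$$|\beta\dot f_{s+1}+jf_{s+1}|\ge|f_{s+1}|/2\ge cu_4^2.$$

By (A.8), $j$ zeros followed by a one produce a regular date. The whole sequence has conditional probability at least $c$. Lemma A.4 and (L) complete the proof. ∎

From now on $\beta<\phi^2$. Put $\Lambda=\log(\phi/\beta)$. When $y_{t+1}\ge1$, define, for $b\in\{1,2\}$,

$$
\Phi_{t,b}=\Lambda^{-1}\big\{\log y_{t+1}-f_{t+1}+\log\big(b(1-\beta/\phi)\big)\big\}.
$$

Call $t$ *resonant* if $y_{t+1}\ge1$ and $\operatorname{dist}(\Phi_{t,b},\mathbb Z)<t^{-2}$ for some $b$.

**Lemma A.7.** *For almost every $\beta\in(0,\phi^2)$, almost surely only finitely many dates are both regular and resonant.*

*Proof.* Fix a sample path on which $y_t\le t^2$ eventually, and a compact interval $I_0\subset(0,\phi^2)$. The constants below are uniform on $I_0$. Fix $b$ and a late $t$ with $y_{t+1}\ge1$, and write $\Phi=\Phi_{t,b}$.

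Let $\beta\in I_0$ be a value at which $t$ is regular. Consider the complex disc of Lemma A.5, whose radius is at least $u^{-o(1)}$. On this disc $|e_t|\le Cu$ and $|e_{t-1}|\le2$, so $\Phi$ is holomorphic and $O(u^2)$. Cauchy's estimate gives $|\ddot\Phi|\le u^{2+o(1)}$ on the disc of half the radius. At its centre, $\dot\Phi=\Delta/\Lambda+O(u^2)$, so $|\dot\Phi(\beta)|\ge u^2$ by (A.6).

Put $h=1/|\dot\Phi(\beta)|\le u^{-2}$ and $I=(\beta-h,\beta+h)$. On $I$, the derivative $\dot\Phi$ varies by at most $u^{o(1)}$, and hence

$$1/(2h)\le|\dot\Phi|\le2/h.$$

Thus $\Phi$ is monotone on $I$, its image has length at most $4$, and

$$\operatorname{Leb}\{\beta'\in I:\operatorname{dist}(\Phi(\beta'),\mathbb Z)<t^{-2}\}\le Ct^{-2}\operatorname{Leb}(I).$$

Let $B_{t,b}$ be the Borel set of $\beta\in I_0$ at which $t$ is regular and $\operatorname{dist}(\Phi,\mathbb Z)<t^{-2}$. Any compact subset of $B_{t,b}$ is covered by finitely many intervals $I$ as above. A minimal subcover covers no point more than twice, so its total length is bounded. By inner regularity, $\operatorname{Leb}(B_{t,b})\le Ct^{-2}$.

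By Borel–Cantelli, almost every $\beta\in I_0$ belongs to only finitely many of the sets $B_{t,b}$. Exhaust $(0,\phi^2)$ by compact intervals and apply Fubini's theorem. ∎

**Lemma A.8.** *Fix $\beta<\phi^2$. Almost surely, every late regular date $t$ that is not resonant is followed by a regular date $t'>t$ such that $|f_i|\ge e_t$ for all $t<i\le t'$.*

*Proof.* Put $u=e_t$. If $y_{t+1}=0$, then by (A.2) the number $j$ of zeros is at most $C\log t\le\sqrt{\log u}$. By (A.5) and (A.6),

$$|\beta\dot f_{t+1}+jf_{t+1}|\ge cu^2t^3-Cju^2\ge u^2.$$

The claim follows from (A.7) and (A.8).

Suppose now that $y_{t+1}\ge1$. Put $v=e_{t+1}$, $s=t+2$ and

$$V=\log(v+1)=\log y_{t+1}-f_{t+1}.$$

Then $V\asymp u^2$ by (A.1) and (A.5), and $\dot v=(v+1)\Delta$. Put $F=f_s$ and $G=\phi\alpha_s-\kappa v$. Since $\alpha_s=\delta+\phi\alpha_{t+1}+\kappa uv$, equations (A.5) and (A.6) give, each up to a factor $1+O(1/u)$,

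$$
F\sim\kappa uv^2,\qquad G\sim\phi\kappa uv,\qquad \dot F/F\sim2\Delta,\qquad \dot G/G\sim\Delta.\tag{A.9}
$$

*Step 1: the linear descent.* If all scores from date $s$ onwards were $-1$ and bounded terms were dropped, $f_{s+n}$ would equal

$$
\bar f_n=\beta^nF-\frac{\phi^n-\beta^n}{\phi-\beta}\,G=Q_n(r_n-1),
$$

where

$$
Q_n=\frac{\phi^nG}{\phi-\beta},\qquad
r_n=\Big(\frac\beta\phi\Big)^n\Big(1+\frac{(\phi-\beta)F}{G}\Big).
$$

By (A.9), $\log(br_n)=\Lambda(\Phi_{t,b}-n)+O(1/u)$. Since $t$ is not resonant,

$$|br_n-1|\ge ct^{-2}(1+r_n),\qquad b=1,2,\quad n\ge0.$$

For $n\le2V/\Lambda$, equations (A.6) and (A.9) give

$$
\dot Q_n/Q_n=\Delta(1+O(1/u)),\qquad
\dot r_n/r_n=n/\beta+\Delta(1+O(1/u))=\Delta(1+O(t^{-3})).
$$

Hence

$$\dot{\bar f}_n=Q_n\Delta\big\{2r_n-1+O\big(t^{-3}(1+r_n)\big)\big\}.$$

Both $|\bar f_n|$ and $|\dot{\bar f}_n|$ are therefore at least $ct^{-2}Q_n$ in this range.

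Let $n_0=V/\Lambda+O(1)$ be the first $n$ with $r_n<1$. Then

$$
Q_{n_0}\asymp uv^{2\rho},\qquad 2\rho=\frac{\log(\phi^2/\beta)}{\log(\phi/\beta)}>0.
$$

This is where $\phi^2>\beta$ is essential. Let $n_1\ge n_0$ be the first index with $y_{s+n_1}\ge1$. By (A.2), $n_1-n_0\le C\log V$. So $Q_n\ge v^{2\rho}V^{-C}$ for $n\le n_1$, and

$$|\bar f_n|\ge2v^\rho,\qquad|\dot{\bar f}_n|\ge2v^\rho,\qquad0\le n\le n_1.\tag{A.10}$$

The sign of $\bar f_n$ is positive for $n<n_0$ and negative for $n\ge n_0$.

*Step 2: the filter follows the linear descent.* We show by induction that

$$f_{s+n}=\bar f_n+O(1),\qquad\dot f_{s+n}=\dot{\bar f}_n+O(1),\qquad0\le n\le n_1.\tag{A.11}$$

The case $n=0$ holds by definition. Assume (A.11) for indices $i<n$, and put $\varepsilon_i=e_{s+i}+1$. If $i\ge n_0$, then $\varepsilon_i$ vanishes identically. If $i<n_0$, then $f_{s+i}\ge v^\rho$ by (A.10), and $y_{s+i}\le CV^2$ by (A.1). In both cases $\varepsilon_i\le\exp(-v^\rho/2)$.

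Thus $|e_{s+i}|\le1$ for $i<n$, and (1) gives $M_{s+n}\le v^3$. Lemma A.5 bounds the derivatives of all states up to date $s+n$ by $\exp(CV^2)$. In particular,

$$|\dot\varepsilon_i|=\varepsilon_i|\dot f_{s+i}|\le\exp(-v^\rho/3).$$

Every term of (1) containing some $\varepsilon_i$ is therefore at most $1$ in absolute value, and so is its derivative. Consequently,

$$
\begin{aligned}
\alpha_{s+1}&=G+O(1),\\
\alpha_{s+i+1}&=\phi\alpha_{s+i}+O(1)&&(1\le i<n),\\
f_{s+i+1}&=\beta f_{s+i}-\alpha_{s+i+1}+O(1)&&(0\le i<n).
\end{aligned}
$$

Each remainder has derivative $O(1)$. Summing these recursions, and using $\sum_k k\beta^{k-1}<\infty$ for the derivative, proves (A.11) at $n$. The resulting constants depend neither on $n$ nor on the constants in the induction hypothesis.

*Step 3: the next regular date.* Put $t'=s+n_1$. By (A.10) and (A.11),

$$f_{t'}\le-v^\rho,\qquad|\dot f_{t'}|\ge v^\rho.$$

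Also $t'\le CV$ and $M_{t'}\le v^3$. Hence $t'\log M_{t'}\le CV^2\le\sqrt{\log e_{t'}}$ and $|\dot f_{t'}|\ge(t')^3$, which are (R1) and (R3). The bounds on $\varepsilon_{n_1-1}$ and its derivative give (R2). Finally, $|f_{t+1}|\ge u$ by (A.5), and $|f_i|\ge v^\rho\ge u$ for $s\le i\le t'$. ∎

To finish the proof of Theorem 3.2, fix $\beta$ outside the null set of Lemma A.7. By Lemma A.6, there is almost surely a regular date late enough for Lemma A.8 to apply and beyond which no regular date is resonant. Repeated application of Lemma A.8 gives regular dates $t_1<t_2<\cdots$ with

$$|f_i|\ge e_{t_k}\ge\exp(t_k^2)\qquad\text{for }t_k<i\le t_{k+1}.$$

Hence $|f_t|\to\infty$. Equation (A.5) gives $f_{t_k+1}\to-\infty$, and Theorem 2.1 gives $\limsup_tf_t=+\infty$. ∎
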